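# Full-Step Newton-SQP Method Converges from Almost Every Starting Point for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Newton-SQP (Sequential Quadratic Programming) method for a quadratic form on the unit sphere, in exact arithmetic and without line search, trust region or normalization. This is Newton's method for the symmetric eigenvalue problem. It is proved that, for every real symmetric matrix, the iteration converges quadratically to some eigenpair from almost every starting point. If the matrix has order $n$ and norm at most one, and the starting point is standard Gaussian, then with probability at least $1-\eta$ a normalized eigenvalue residual of at most $\varepsilon$ is reached within $O(n\log(2n)+\log(1/(\varepsilon\eta)))$ iterations, whatever the spectral gaps are. For matrices with simple eigenvalues, a switching rule gives a two-phase-SQP scheme that converges cubically from almost every point. An example shows that almost everywhere convergence can fail once the objective has a linear term.

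**Keywords** Constrained optimization · Newton-SQP method · Global convergence · Symmetric eigenvalue problem · Iteration complexity

**Mathematics Subject Classification** 90C55 · 65H10 · 65F15

## 1 Introduction

For equality constraints, the Newton-SQP method is Newton's method applied to the Karush-Kuhn-Tucker (KKT) system [1,2]. Chakraborty and Panda [3] raised its local order from two to three by solving a second quadratic subproblem in each iteration. Both schemes are guaranteed to converge only from points close to a solution, and the difficulty of finding such points is pointed out in [3]. The usual remedy is to damp the step with a merit function (see [4] for a recent account). Yet the experiments of [3], all posed on spheres, converge with full steps from distant points. This raises the question of whether the full-step method can be globally convergent on a nonconvex problem class of arbitrary dimension.

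General theory offers little hope. Newton's method can have attracting cycles for a single cubic equation, and McMullen [5] showed that no purely iterative rational algorithm is generally convergent for complex polynomials of degree at least four. The classical positive results are Barna's theorem, which gives convergence from almost every real point for polynomials with simple real roots (see [6,7]), and the monotone convergence theorems for order-convex systems [8].

The basic nonconvex problem on the sphere is the minimization of a quadratic form, whose KKT system is the symmetric eigenvalue problem. Newton's method for eigenvalue problems goes back to Unger [9], and its local behavior and its relation to inverse iteration are well understood [10–12]. For homogeneous quadratic constraints, local attraction to critical multipliers is studied in [13]. A global theory exists for a different method, the Rayleigh quotient iteration, which renormalizes the vector and recomputes the multiplier at every step. Parlett and Kahan [14,15] proved that its residuals decrease, and Batterson and Smillie [16] proved that it fails only on a null set. To our knowledge, neither global convergence nor a global iteration bound has been established for Newton's method itself, whose iterates can jump arbitrarily far from the sphere.

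In this paper we establish both. For every symmetric matrix, full-step Newton-SQP converges quadratically from almost every starting point. For matrices of norm at most one and a Gaussian start, we obtain a high-probability iteration bound that is almost linear in the dimension and independent of the spectral gaps. The limit is a KKT point and need not be a minimizer. The proof combines a monotone quantity, in the spirit of [14,15], with a volume argument that excludes exceptional orbits, in the spirit of [16]. The monotone quantity and the measure used here are specific to Newton's method.

Section 2 recalls the method, and Sect. 3 develops three structural properties of it. The convergence theorems are proved in Sect. 4. A note on the two-phase scheme is given in Sect. 5. Section 6 contains two examples, and Sect. 7 concludes the paper.

## 2 Background: Newton-SQP Method on the Sphere

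Let $A$ be a real symmetric $n\times n$ matrix, and consider

$$\text{(EP):}\quad \min\ \tfrac12x^{\mathrm T}Ax\quad\text{s.t.}\quad \tfrac12(\|x\|^2-1)=0 .$$

Vector norms are Euclidean and matrix norms are spectral. The KKT system is

$$P(x,\lambda)\triangleq\begin{bmatrix}(A-\lambda I)x\\ \tfrac12(\|x\|^2-1)\end{bmatrix}=0. \tag{2.1}$$

With $u=(x,\lambda)$, the full Newton-SQP step is $u_{k+1}=u_k-P'(u_k)^{-1}P(u_k)$. Writing $\delta_k\triangleq\lambda_{k+1}-\lambda_k$, it reads

$$(A-\lambda_kI)x_{k+1}=\delta_kx_k,\qquad 2x_k^{\mathrm T}x_{k+1}=1+\|x_k\|^2. \tag{2.2}$$

The method commutes with invertible linear changes of $x$. Hence we may assume $A=\operatorname{diag}(a_1,\dots,a_n)$, and a constraint $x^{\mathrm T}Bx=1$ with $B$ positive definite reduces to (EP). Multiplying $A$ and $\lambda_0$ by the same positive number leaves all $x_k$ unchanged. Let $g$ be the smallest distance between distinct eigenvalues, with $g=1$ if there is only one. Multiple eigenvalues are allowed.

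An orbit is *well defined* if every $P'(u_k)$ is nonsingular. It is *regular* if, in addition, no $\lambda_k$ is an eigenvalue. Along a regular orbit denote

$$y_k\triangleq(A-\lambda_kI)^{-1}x_k,\quad s_k\triangleq\|x_k\|^2,\quad W_k\triangleq\|y_k\|^2,\quad \rho_k\triangleq\frac{\|(A-\lambda_kI)x_k\|}{\|x_k\|}.$$

Since $\det P'(u_k)=\det(A-\lambda_kI)\,x_k^{\mathrm T}y_k\ne0$, system (2.2) becomes

$$\delta_k=\frac{1+s_k}{2x_k^{\mathrm T}y_k},\qquad x_{k+1}=\delta_ky_k. \tag{2.3}$$

We have $(A-\lambda_{k+1}I)y_k=x_k-x_{k+1}$, and (2.2) gives $\|x_k-x_{k+1}\|^2=s_{k+1}-1$. Therefore

$$s_{k+1}=\delta_k^2W_k=1+\|(A-\lambda_{k+1}I)y_k\|^2>1, \tag{2.4}$$

$$\rho_{k+1}^2=\frac{s_{k+1}-1}{W_k}=\delta_k^2\Big(1-\frac1{s_{k+1}}\Big). \tag{2.5}$$

## 3 A Hidden Merit Function and an Expanded Measure

We first show that $1/W_k$ is a merit function which accepts every full step.

**Lemma 3.1** *Along a regular orbit, for $k\geqslant1$,*

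$$\frac{W_k}{W_{k-1}}=\gamma_k\,\frac{s_k}{s_k-1}>1,\qquad\text{where}\quad \gamma_k\triangleq\frac{\|(A-\lambda_kI)x_k\|^2\,W_k}{s_k^2}\geqslant1. \tag{3.1}$$

*Proof* The equality follows from (2.5). Since $s_k=y_k^{\mathrm T}(A-\lambda_kI)x_k$, the Cauchy-Schwarz inequality gives $\gamma_k\geqslant1$. ∎

The guaranteed gain is small far from the sphere. The next lemma shows that a small gain forces a move towards the sphere.

**Lemma 3.2** *Let $\kappa=10^{-3}$. Along a regular orbit, for each $k\geqslant2$, either $W_k\geqslant(1+\kappa)W_{k-2}$ or $s_{k+1}\leqslant s_k/2$.*

*Proof* Suppose $W_k<(1+\kappa)W_{k-2}$. By (3.1), both $W_k/W_{k-1}$ and $\gamma_{k-1}$ are less than $1+\kappa$, and $1/s_k<\kappa$.

Let $\langle\cdot\rangle$ be the average over $i$ with weights $x_{k,i}^2/s_k=y_{k-1,i}^2/W_{k-1}$. Put $z_i=(a_i-\lambda_k)/\delta_{k-1}$ and $Y=(1+z)^2$. From (2.3)–(2.5) and $a_i-\lambda_{k-1}=\delta_{k-1}(1+z_i)$,

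$$\langle z^2\rangle=1-\frac1{s_k},\qquad \langle z^{-2}\rangle=\frac{W_k}{W_{k-1}},\qquad \frac{\langle Y^2\rangle}{\langle Y\rangle^2}=\gamma_{k-1}.$$

Hence $\langle(z-z^{-1})^2\rangle\leqslant\kappa$ and $\langle Y\rangle\leqslant4$. The Cauchy-Schwarz inequality gives

$$\langle|z-z^{-1}|\rangle\leqslant\sqrt\kappa,\qquad\langle|z^2-1|\rangle\leqslant\sqrt\kappa,\qquad\langle|Y-\langle Y\rangle|\rangle\leqslant4\sqrt\kappa .$$

With $c_0=\langle Y\rangle/2-1$ we have $2(z-c_0)=(Y-\langle Y\rangle)-(z^2-1)$. Thus $\langle|z^{-1}-c_0|\rangle\leqslant\frac72\sqrt\kappa$. Since $\langle|z|^{-1}\rangle\geqslant\langle|z|\rangle^{-1}\geqslant1$, it follows that $|\langle z^{-1}\rangle|\geqslant1-7\sqrt\kappa$.

Finally, $x_k^{\mathrm T}y_k=s_k\langle z^{-1}\rangle/\delta_{k-1}$. So (2.3) and (2.4) give

$$\frac{s_{k+1}}{s_k}=\frac{(1+1/s_k)^2}{4\langle z^{-1}\rangle^2}\,\frac{W_k}{W_{k-1}}\leqslant\frac{(1+\kappa)^3}{4(1-7\sqrt\kappa)^2}<\frac12 .\qquad∎$$

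We now use the coordinates $w_i=y_i^2$ and $\lambda$ on $\Omega\triangleq(0,\infty)^n\times\mathbb R$. Outside a null set, the map $(x,\lambda)\mapsto(w,\lambda)$ is a $2^n$-to-one local diffeomorphism, so null sets correspond. Put

$$W=\sum_iw_i,\qquad q(t)=1+\sum_iw_i(a_i-t)^2 .$$

Then $q(\lambda)=1+s$ and $q'(\lambda)=-2x^{\mathrm T}y$. Mark the next iterate by $+$. By (2.3) and (2.4), $s^+=q(\lambda^+)$, and one iteration is the map $\Phi:(w,\lambda)\mapsto(w^+,\lambda^+)$ made of the following two steps.

First step:

$$\lambda^+=\lambda-\frac{q(\lambda)}{q'(\lambda)}. \tag{3.2a}$$

Second step:

$$w_i^+=\frac{q(\lambda^+)}{W}\,\frac{w_i}{(a_i-\lambda^+)^2}. \tag{3.2b}$$

Call a point of the domain of $\Phi$ *outer* if $1+s>2s^+$, and *inner* if $1+s<2s^+$. Define

$$\mathrm d\mu\triangleq\frac{\mathrm d\lambda}{1+s}\prod_{i=1}^n\frac{\mathrm dw_i}{w_i}.$$

**Lemma 3.3** *The inner and outer points form two open sets which cover $\Omega$ up to a null set. On each of them $\Phi$ is an injective local diffeomorphism, and its Jacobian with respect to $\mu$ is*

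$$2\,\frac{s^+-1}{s^++1}. \tag{3.3}$$

*Moreover, for each fixed $w$,*

$$\int_{\mathbb R}\frac{\mathrm d\lambda}{1+s}\leqslant\pi W^{-1/2}. \tag{3.4}$$

*Proof* Fix $w$ and write $q(t)=W((t-m)^2+r^2)$, where $r>0$ and $Wr^2\geqslant1$. Substitute $\lambda=m+r\cot\theta$ with $0<\theta<\pi$. Then $|\mathrm d\lambda|/q(\lambda)=\mathrm d\theta/(Wr)$, which proves (3.4).

Step (3.2a) gives $\lambda^+=m+r\cot2\theta$, so $(1+s)/s^+=4\cos^2\theta$. Thus a point is inner when $\pi/4<\theta<3\pi/4$ and outer when $\theta$ lies outside $[\pi/4,3\pi/4]$, apart from finitely many values at which the iteration is undefined or meets an eigenvalue. On each of these two sets, doubling modulo $\pi$ is injective, and

$$\frac{|\mathrm d\lambda^+|}{s^+}=2\,\frac{|\mathrm d\lambda|}{1+s}. \tag{3.5}$$

Now fix $\lambda^+$ and put $t_i=a_i-\lambda^+$. Step (3.2b) is injective. Indeed, from $w^+$ we recover successively

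$$s^+=\sum_iw_i^+t_i^2,\qquad \delta^2=\frac{\sum_iw_i^+t_i^4}{s^+-1},\qquad w_i=\frac{w_i^+t_i^2}{\delta^2}.$$

In the coordinates $\log w_i$, its derivative is the identity plus a matrix of rank at most one. Its determinant is

$$1+\sum_iw_i\frac{\partial}{\partial w_i}\log\frac{q(\lambda^+)}{W}=1+\frac{s^+-1}{s^+}-1=\frac{s^+-1}{s^+}>0.$$

Together with (3.5), this proves (3.3). ∎

In particular, preimages of null sets under $\Phi$ are null. Hence almost every starting point has a regular orbit consisting of inner and outer points.

## 4 Convergence Analysis

We begin with a trapping region, which places no upper bound on $\|x_k\|$.

**Lemma 4.1** *Suppose a regular orbit has $\rho_T\leqslant g/10$ for some $T\geqslant1$. Then it converges Q-quadratically to a solution $(x^*,\lambda^*)$ of (2.1). More precisely, there are numbers $\chi_k$, with $\chi_T\leqslant s_T$, such that for all $k\geqslant T$,*

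$$\|x_k-x^*\|+\frac{|\lambda_k-\lambda^*|}{g}\leqslant\chi_k,\qquad\chi_{k+1}\leqslant\min\{\chi_k/2,\ 2\chi_k^2\}. \tag{4.1}$$

*Proof* Some eigenvalue $\lambda^*$ satisfies $|\lambda^*-\lambda_T|\leqslant\rho_T$. Decompose $x=x_\parallel+x_\perp$ along its eigenspace and the orthogonal complement. Put

$$t=\lambda^*-\lambda,\quad\tau=\frac{\|x_\perp\|}{\|x_\parallel\|},\quad\sigma=s-1,\quad\chi=\sigma+\tau+\frac{|t|}{g}.$$

At iteration $T$ all other eigenvalues are at distance at least $9g/10$ from $\lambda$. Hence $\|x_\perp\|\leqslant\|x\|/9$, and

$$|t|\leqslant g/10,\qquad\tau\leqslant1/8. \tag{4.2}$$

In particular $\chi_T\leqslant s_T$.

Consider any iterate satisfying (4.2), and let $\nu=10|t|/(9g)\leqslant1/9$. Then $\tau^+\leqslant\nu\tau$, and $x^{\mathrm T}y=\|x_\parallel\|^2(1+\xi)/t$ with $|\xi|\leqslant\nu\tau^2$. By (2.3), $x_\parallel^+=\psi x_\parallel$ and $t^+=(1-\psi)t$, where

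$$\psi=\Big(1-\frac{\sigma}{2s}\Big)\frac{1+\tau^2}{1+\xi},\qquad1\leqslant\frac{1+\tau^2}{1+\xi}\leqslant1+2\tau^2 .$$

Thus $\psi\geqslant\frac12$ and $|1-\psi|\leqslant\min\{\frac12,\frac\sigma2+2\tau^2\}$. Also

$$s^+=\Big(1+\frac{\sigma^2}{4s}\Big)\frac{(1+\tau^2)(1+(\tau^+)^2)}{(1+\xi)^2}\leqslant\Big(1+\frac{\sigma^2}{4s}\Big)(1+2\tau^2),$$

so $\sigma^+\leqslant\frac13\min\{\sigma,\sigma^2\}+2\tau^2$. These estimates preserve (4.2), and adding them gives $\chi^+\leqslant\min\{\chi/2,2\chi^2\}$.

Since $\psi>0$, the unit vector $x^*=x_\parallel/\|x_\parallel\|$ does not change with $k$, and $\|x-x^*\|\leqslant\sigma/2+\tau$. This proves (4.1). Near $(x^*,\lambda^*)$, the number $\chi$ is at most a constant times the error, so the convergence is Q-quadratic. ∎

**Theorem 4.2** *For every symmetric $A$, each well-defined Newton-SQP orbit for (EP) either converges Q-quadratically to a KKT point or satisfies $\|x_k\|\to\infty$. In particular, the only periodic points are KKT points.*

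*Proof* Suppose first that some $\lambda_k$ is an eigenvalue. As $P'(u_k)$ is nonsingular, no eigenvector for $\lambda_k$ is orthogonal to $x_k$. So the eigenvalue is simple, with a unit eigenvector $v$ such that $v^{\mathrm T}x_k\ne0$. Then (2.2) gives $\delta_k=0$ and $x_{k+1}=\xi v$ with $\xi\neq0$. From there on the iteration is $\xi\mapsto(\xi+1/\xi)/2$, which converges quadratically to $\pm1$.

Now let the orbit be regular, and suppose $s_k\leqslant M$ for infinitely many $k$. By (3.1), $W_k\to\infty$. By (2.5), $\rho_k\to0$ along these indices, and Lemma 4.1 applies. ∎

It remains to control the orbits that avoid the trapping region. Below, $C$ and $c$ denote positive absolute constants, and $C$ may change from line to line.

**Lemma 4.3** *Let $\|A\|\leqslant1$, let $(x_0,\lambda_0)$ be a standard Gaussian vector in $\mathbb R^{n+1}$, and let $0<\varepsilon\leqslant1$. Define*

$$G=\{w_{0,i}\geqslant\varepsilon^2\text{ for all }i\},\qquad E_k=G\cap\{\rho_j>\varepsilon\text{ for }1\leqslant j\leqslant k\},\qquad U_k=W_k/\varepsilon^2.$$

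*Then $\mathbb P(G)\geqslant1-2n\varepsilon$, $U_k\geqslant1$ on $G$, and for all $k\geqslant0$,*

$$\mathbb E\big[U_k^{1/16}\mathbf 1_{E_k}\big]\leqslant(Cn)^{2n}\varepsilon^{-14}e^{-ck}. \tag{4.3}$$

*Proof* The Gaussian law is rotation invariant, so we may keep $A$ diagonal. If $w_{0,i}<\varepsilon^2$, then $|x_{0,i}|<\varepsilon(1+|\lambda_0|)$, an event of probability at most $2\varepsilon$. On $G$, Lemma 3.1 gives $W_k\geqslant W_0\geqslant\varepsilon^2$. This proves the first two claims.

Let $\varphi$ be the standard normal density. The density of $(w_0,\lambda_0)$ with respect to $\mu$ is

$$(1+\|x\|^2)\,\varphi(\lambda)\prod_i|x_i|\varphi(x_i)\leqslant\prod_i(1+x_i^2)|x_i|\varphi(x_i)\leqslant1.$$

So it suffices to bound $\int_{E_k}U_k^{1/16}\,\mathrm d\mu$. Steps 1–3 concern an orbit in $E_k$.

*Step 1: Lower bounds for the coordinates.* For $1\leqslant j\leqslant k$, (2.5) gives $|\delta_{j-1}|\geqslant\rho_j>\varepsilon$. Some eigenvalue lies within $\rho_j$ of $\lambda_j$, so $|a_i-\lambda_j|\leqslant2+\rho_j$ for all $i$. Hence

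$$\frac{w_{j,i}}{w_{j-1,i}}=\frac{\delta_{j-1}^2}{(a_i-\lambda_j)^2}\geqslant\Big(\frac\varepsilon3\Big)^2.$$

With $\ell=\log(3/\varepsilon)>1$, we conclude that $\Phi^k(E_k)$ lies in

$$D_k\triangleq\{(w,\lambda):\ W\geqslant\varepsilon^2,\ \ w_i\geqslant\varepsilon^2e^{-2k\ell}\text{ for all }i\}.$$

*Step 2: The number of inner points.* Let $N$ be the number of $j\in\{0,\dots,k-1\}$ with $s_{j+1}>s_j/2$. Every index of an inner point is among them. All ratios $W_j/W_{j-2}$ exceed one, and their product over $2\leqslant j<k$ is at most $U_k^2$. Lemma 3.2 therefore gives

$$N\leqslant2+K\log U_k,\qquad K\triangleq2/\log(1+\kappa). \tag{4.4}$$

*Step 3: The loss of volume.* We claim that

$$\Pi_k\triangleq\prod_{j=1}^k\frac{s_j+1}{s_j-1}\leqslant C\varepsilon^{-12}U_k^{1/4}. \tag{4.5}$$

Put $M=32K$. The indices $1,\dots,k$ split into at most $N+1$ consecutive blocks, within each of which $s_{j+1}\leqslant s_j/2$. In each block, the sum of $1/s_j$ over the indices with $s_j\geqslant M$ is at most $2/M$. For these indices $\log\frac{s_j+1}{s_j-1}\leqslant4/s_j$. By (4.4), their total contribution to $\log\Pi_k$ is at most

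$$8(N+1)/M\leqslant1+\tfrac14\log U_k .$$

If there are indices with $s_j<M$, let $l$ be the last one. By (2.5), $s_l-1>\varepsilon^2W_{l-1}$. Hence $W_{l-1}<M\varepsilon^{-2}$ and $s_l-1>\varepsilon^4$. The factor with index $l$ is thus at most $(M+1)\varepsilon^{-4}$. By (3.1),

$$\prod_{1\leqslant j<l}\frac{s_j+1}{s_j-1}\leqslant\prod_{1\leqslant j<l}\Big(\frac{s_j}{s_j-1}\Big)^2\leqslant\Big(\frac{W_{l-1}}{W_0}\Big)^2\leqslant M^2\varepsilon^{-8}.$$

This proves (4.5).

*Step 4: Summation over itineraries.* Split $E_k$ into sets $E_\omega$, where $\omega\in\{\text{inner},\text{outer}\}^k$ records the types of the iterates $0,\dots,k-1$. Let $|\omega|$ be the number of inner entries, and put $\beta=e^{-1/(16K)}$. On $E_\omega$, (4.4) gives $\beta^{-|\omega|}\leqslant eU_k^{1/16}$. Combining this with (4.5),

$$U_k^{1/16}\leqslant C\varepsilon^{-12}\beta^{|\omega|}\,\frac{U_k^{3/8}}{\Pi_k}.$$

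By Lemma 3.3, $\Phi^k$ is injective on $E_\omega$, with $\mu$-Jacobian $2^k/\Pi_k$. Change variables and sum over $\omega$, using $\sum_\omega\beta^{|\omega|}=(1+\beta)^k$. This yields

$$\int_{E_k}U_k^{1/16}\,\mathrm d\mu\leqslant C\varepsilon^{-12}\Big(\frac{1+\beta}2\Big)^k\int_{D_k}\Big(\frac W{\varepsilon^2}\Big)^{3/8}\mathrm d\mu. \tag{4.6}$$

*Step 5: The available volume.* On the part of $D_k$ where $e^j\leqslant W/\varepsilon^2<e^{j+1}$, each $\log w_i$ lies in an interval of length $j+1+2k\ell$. Integrating first in $\lambda$ by (3.4), we bound the last integral in (4.6) by

$$\frac\pi\varepsilon\sum_{j\geqslant0}e^{-j/8}(j+1+2k\ell)^n\leqslant\frac\pi\varepsilon(17n+2k\ell)^n\sum_{j\geqslant0}e^{-j/8+j/17}.$$

Define $c\in(0,1)$ by $(1+\beta)/2=e^{-2c}$. We have

$$17n+2k\ell\leqslant17n\ell\,(1+k/n),\qquad\ell^n\leqslant n!\,e^\ell\leqslant3n^n/\varepsilon,\qquad(1+k/n)^n\leqslant c^{-n}e^{ck}.$$

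Substitution in (4.6) proves (4.3). ∎

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\leqslant1$, let $(x_0,\lambda_0)$ be standard Gaussian, and let $0<\eta\leqslant1/2$.*

*(i) For each $0<\varepsilon\leqslant1/2$, with probability at least $1-\eta$, the inequality $\|Ax_k-\lambda_kx_k\|\leqslant\varepsilon\|x_k\|$ holds for some $k$ with*

$$1\leqslant k\leqslant C\Big(n\log(2n)+\log\frac1{\varepsilon\eta}\Big).$$

*(ii) With probability at least $1-\eta$, the orbit converges to a KKT point $(x^*,\lambda^*)$, and for every $0<\varepsilon\leqslant1/2$ we have $\|x_k-x^*\|+|\lambda_k-\lambda^*|\leqslant\varepsilon$ for all*

$$k\geqslant C\Big(n\log(2n)+\log\frac2{g\eta}\Big)+\log_2\log_2\frac1\varepsilon .$$

*Proof* (i) Apply Lemma 4.3 with $\varepsilon_0=\min\{\varepsilon,\eta/(4n)\}$ in place of $\varepsilon$. Then $G$ fails with probability at most $\eta/2$. Since $U_k\geqslant1$ on $E_k$,

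$$\mathbb P(E_k)\leqslant(Cn)^{2n}\varepsilon_0^{-14}e^{-ck}.$$

This is at most $\eta/2$ for some $k$ of the stated size.

(ii) Apply Lemma 4.3 with $\varepsilon_0=\min\{g/10,\eta/(6n)\}$, and put $B=(Cn)^{2n}\varepsilon_0^{-14}$. Let $k_0$ be the least positive integer with $Be^{-ck_0}\leqslant\eta/3$, and define $R$ by

$$R^{-1/16}\frac{B}{1-e^{-c}}=\frac\eta3.$$

By Markov's inequality and (4.3), the union over $k\geqslant0$ of the events $E_k\cap\{U_k>R\}$ has probability at most $\eta/3$.

Let $T\geqslant1$ be the first index with $\rho_T\leqslant\varepsilon_0$. With probability at least $1-\eta$, the event $G$ holds, $T\leqslant k_0$ and $U_{T-1}\leqslant R$. Then $s_T\leqslant1+R$ by (2.5).

By (4.1), after $\lceil\log_2(4+4R)\rceil$ further iterations we have $\chi\leqslant1/4$. After $j$ more we have $2\chi\leqslant2^{-2^j}$. The error is at most $2\chi$, because $g\leqslant2$. Both $k_0$ and $\log R$ are $O(n\log(2n)+\log(2/(g\eta)))$, and the claim follows. ∎

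**Theorem 4.5** *For every real symmetric matrix $A$ and Lebesgue almost every $(x_0,\lambda_0)\in\mathbb R^{n+1}$, the full-step Newton-SQP iteration for (EP) is well defined and converges Q-quadratically to a KKT point.*

*Proof* By scaling, assume $\|A\|\leqslant1$. Apply Theorem 4.4(i) with $\varepsilon=g/10$ and let $\eta\to0$. With Gaussian probability one, the orbit is regular and satisfies the hypothesis of Lemma 4.1. Gaussian measure and Lebesgue measure have the same null sets. ∎

Three features of these results may be noted.

- The bound in Theorem 4.4(i) holds for each fixed matrix and contains no spectral gap. Only the starting point is random.
- Theorem 4.5 includes multiple eigenvalues, at which the KKT matrix is singular.
- The limit may be any eigenpair. This cannot be avoided, since each normalized simple eigenpair attracts a neighborhood of itself.

## 5 A Note on the Two-Phase Scheme

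Let $\mathcal N(u)=u-P'(u)^{-1}P(u)$. The two-phase-SQP step of [3], which is the trapezoidal Newton step of [17] for the KKT system, is

$$\mathcal H(u)=u-2\big[P'(u)+P'(\mathcal N(u))\big]^{-1}P(u).$$

We do not prove global convergence of the iteration that uses $\mathcal H$ at every step. However, Theorem 4.5 allows the second phase to be switched on by a residual test, without shortening any step.

**Algorithm 1: Full-step two-phase-SQP with switching**

```
Choose u = (x, λ) and set j ← 0
while P(u) ≠ 0 do
    if ‖P(u)‖ ≤ 2^(−j) then  u ← H(u),  j ← j + 1
    else  u ← N(u)
```

**Corollary 5.1** *If the symmetric matrix $A$ has simple eigenvalues, then for almost every starting point Algorithm 1 is well defined for (EP), and it either stops at a KKT point or converges to one Q-cubically.*

*Proof* Let $Q(u,u)=(-\lambda x,\frac12\|x\|^2)$ be the quadratic part of $P$, with $Q$ symmetric and bilinear. Its derivative is nonsingular when $\lambda\ne0$ and $x\ne0$. Near such a point, as $t\to\infty$,

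$$\mathcal N(tu)/t\to u/2,\qquad\mathcal H(tu)/t\to u/3,$$

together with first derivatives. So both rational maps are defined almost everywhere and have Jacobian determinants that do not vanish identically. Preimages of null sets under them are therefore null.

Let $Z$ consist of the exceptional points of Theorem 4.5 and the points where $\mathcal H$ is undefined. Discard $Z$ and its preimages under all finite compositions of $\mathcal N$ and $\mathcal H$. This removes a null set.

Consider an infinite run from a remaining point. If $j$ stayed bounded, the tail would be a convergent Newton orbit, and the test would eventually be passed again. Thus $j\to\infty$, and $P(u_k)\to0$ along the iterations that use $\mathcal H$.

The set $\{\|P\|\leqslant1/4\}$ is compact, so these iterates approach the set of the $2n$ KKT points, at each of which $P'$ is nonsingular. Near such a point put $d=\mathcal N(u)-u$ and $\bar d=\mathcal H(u)-u$. Both are $O(\|P(u)\|)$, and the definitions give

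$$P'(u)(\bar d-d)=-Q(d,\bar d),\qquad P(\mathcal H(u))=Q(\bar d-d,\bar d)=O(\|P(u)\|^3).$$

Hence, once $j$ is large, passing the test implies passing it again at the next iteration. All later steps use $\mathcal H$, their lengths are summable, and the convergence is cubic. ∎

## 6 Examples

The first example shows that the usual merit functions do not explain Theorem 4.5.

**Example 6.1** Let $A=\operatorname{diag}(1,-1)$, $\lambda_0=0$ and $x_0=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/4$. By (2.3),

$$x_1=\frac{(\cos\theta,-\sin\theta)}{\cos2\theta},\qquad\lambda_1=\frac1{\cos2\theta}.$$

The objective rises from $\frac12\cos2\theta$ to $1/(2\cos2\theta)$, and the constraint violation rises from $0$ to $\frac12\tan^22\theta$. Both increases are unbounded as $\theta\to\pi/4$. Every $l_1$ merit function rejects this step.

The second example shows that Theorem 4.5 does not extend to all quadratic objectives.

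**Example 6.2** There are a symmetric $4\times4$ matrix $A$ and a vector $b$ such that full-step Newton-SQP for

$$\min\ \tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x\quad\text{s.t.}\quad\tfrac12(\|x\|^2-1)=0$$

has an attracting cycle of period three. It therefore fails on a nonempty open set of starting points.

*Construction.* With $d_k=x_{k+1}-x_k$, the iteration is

$$(A-\lambda_kI)x_{k+1}=b+\delta_kx_k,\qquad\|x_{k+1}\|^2-\|d_k\|^2=1. \tag{6.1}$$

For large $L$ take $A=\operatorname{diag}(-\frac12,\,1-\frac1L,\,L,\,-L)$. Take a vector $v$ whose squared entries are proportional to $(1,\frac4{3L},p_+,p_-)$. We identify a function $F(a)$ with the vector $F(A)v$, and write $\langle F\rangle=v^{\mathrm T}F(A)v/\|v\|^2$. Choose $p_\pm$ so that

$$\langle2+2a-3a^2\rangle=0,\qquad\langle2a(a-1)^2+1\rangle=0. \tag{6.2}$$

These are linear equations for $L^2p_\pm$. After the second is divided by $L$, they tend to the nonsingular system

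$$3(L^2p_++L^2p_-)=\tfrac14,\qquad L^2p_+-L^2p_-=0.$$

Hence $L^2p_\pm\to1/24$, and $p_\pm>0$ for large $L$. Consequently

$$m_1\triangleq\langle a\rangle\to-\tfrac12,\quad m_{-1}\triangleq\langle a^{-1}\rangle\to-2,\quad m_{-2}\triangleq\langle a^{-2}\rangle\to4,\quad z\triangleq\langle(a-1)^{-1}\rangle\to-2. \tag{6.3}$$

Also $\langle a^2(a-1)^2-1\rangle\to\infty$, so we can scale $v$ to have $\|v\|^2\langle a^2(a-1)^2-1\rangle=1$. Put $b=a^2(a-1)$ and

$$u_1=(a^2-a,\ 0),\qquad u_2=(a^2-1,\ 1),\qquad u_3=(a^2-a-1,\ 0).$$

Along $u_1\to u_2\to u_3\to u_1$, the steps are $d_1=a-1$, $d_2=-a$ and $d_3=1$. The first equation of (6.1) holds identically in $a$. The second holds for the third step by the scaling of $v$, and then for the other two by (6.2).

By (6.2), the values of $x^{\mathrm T}(A-\lambda I)^{-1}x/\|v\|^2$ at the three points are $-\frac12$, $\frac12$ and $\frac32-2m_1+m_{-1}$. The last tends to $\frac12$. So all three KKT matrices are nonsingular for large $L$, and we have a cycle.

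*Stability.* Denote variations by dots. Differentiating (6.1) gives

$$(a-\lambda_k)\dot x_{k+1}=\dot\lambda_kd_k+\dot\lambda_{k+1}x_k+\delta_k\dot x_k,\qquad\langle x_k\dot x_{k+1}+d_k\dot x_k\rangle=0. \tag{6.4}$$

Since $\delta_3=0$, every variation arriving at $u_1$ lies in the plane

$$\dot x_1=\zeta/a+\beta(a-1),\qquad\dot\lambda_1=\beta\qquad(\zeta,\beta\in\mathbb R).$$

It suffices to study the return map $(\zeta,\beta)\mapsto(\zeta',\beta')$ on this plane. Put $\gamma=\dot\lambda_2$ and $\alpha=\dot\lambda_3$. The first equation of (6.4) gives

$$\dot x_2=\frac\zeta{a^2}+\frac{2\beta(a-1)}a+\gamma(a-1),\qquad\dot x_3=\alpha(a+1)-\frac{\gamma a+\dot x_2}{a-1},\qquad\beta'=\alpha-\zeta'.$$

The second equation for $k=1,2,3$, simplified by (6.2), gives

$$\begin{aligned}
\gamma&=4(1-m_{-1})\zeta+(10-8m_1)\beta,\\
\tfrac12\alpha&=(1+2m_1)\gamma+(2m_{-1}+m_{-2})\zeta+2(2m_1-1-m_{-1})\beta,\\
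(\tfrac32-2m_1+m_{-1})\zeta'&=\tfrac32\alpha-(2+z)\gamma-(z-m_{-1}-m_{-2})\zeta-2m_{-1}\beta .
\end{aligned}$$

By (6.3), the return map tends to

$$(\zeta,\beta)\mapsto\big(8(\zeta+\beta),\ -8(\zeta+\beta)\big),$$

whose square is zero. Its spectral radius is therefore less than one for all large $L$, and the cycle is attracting. ∎

## 7 Conclusion

For the symmetric eigenvalue problem, the Newton-SQP method reaches a KKT point from almost every start without any globalization. It has no cycles, all its bounded well-defined orbits converge, and for matrices of norm at most one a Gaussian start gives an iteration bound that is independent of the spectral gaps. With a switching rule and simple eigenvalues, the two-phase scheme inherits this convergence at cubic order. A linear term in the objective can destroy the property. The results are for exact arithmetic, and we do not know whether the term $n\log(2n)$ is necessary. It also remains open whether almost everywhere convergence holds for the two-phase scheme without switching, or when $\lambda_0$ is tied to $x_0$ by the least-squares formula used in [3].
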